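# Limits in Logical Characterisation of Graph Neural Networks of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The logical expressiveness of a Graph Neural Network (GNN) model is the class of first-order properties that it computes. For local message passing, this class is graded modal logic. For models with a global readout, and for the higher-order models that contain them, no exact description is known. We show that there is no effective one, however far up the Weisfeiler–Leman (WL) hierarchy one goes. For every $k$, no recursively enumerable set of $k$-WL-invariant first-order sentences defines even the first-order properties of plain Message Passing Neural Networks (MPNN) with sum aggregation, ReLU activation and one final readout. This rules out a logical characterisation of every model that lies between MPNN and a fixed level of the hierarchy. We also give, for every $k$, an explicit first-order property that an MPNN computes but that cannot be defined with $k$ variables and counting quantifiers. Such a separation was previously known for $k=2$.

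## 1 Introduction

Graph Neural Networks (GNN) come in many forms, from message passing between nodes to models that work on subgraphs or tuples of nodes. Two measures are commonly used to compare them. The first asks which pairs of graphs a model can tell apart. The second asks which properties a single network can decide on graphs of all sizes.

The first measure is well understood. Message Passing Neural Networks (MPNN) distinguish the same graphs as the one-dimensional Weisfeiler–Leman (WL) test (Xu et al., 2019; Morris et al., 2019), and higher-order models correspond to higher dimensions (Maron et al., 2019; Geerts, 2020). The $k$-dimensional test in turn corresponds to $\mathrm C^{k+1}$, first-order logic with counting quantifiers and $k+1$ variables (Cai et al., 1992).

Much less is known about the second measure. Barceló et al. (2020) proved that the first-order node classifiers computed by local message passing are exactly those of graded modal logic. They asked whether $\mathrm C^2$ plays the same role in the presence of a global readout. Hauke and Wałęga (2025) showed that it does not, and Funk and Kojelis (2026) state the search for a tight characterisation as an open question. Two hopes remain natural. The first-order properties of MPNN might fit into $\mathrm C^3$, or into some other logic at a fixed level of the WL hierarchy. And a richer, higher-order model might have a cleaner description than MPNN do.

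This work refutes both. We prove that no $\mathrm C^k$ contains the first-order properties of MPNN. More generally, no effective fragment of first-order logic contains them while staying within a fixed level of the WL hierarchy. Hence no model that contains MPNN and is bounded by some WL test has a characterisation in the style of Barceló et al.

Section 2 fixes definitions and Section 3 states the results. Sections 4 and 5 contain the arguments, with technical verifications in Appendix A. Section 6 discusses the scope of the results.

### 1.1 Related Work

The closest results are the separations from $\mathrm C^2$. Hauke and Wałęga (2025) show that GNN with readout recognise linear orders through node degrees. Funk and Kojelis (2026) obtain a separation with sum aggregation. They also recover an exact characterisation when the degree or the local aggregation is bounded. These results do not exclude a description with a few more variables, and they do not address higher-order models. Kuusisto and Lutz (2026) survey the area.

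Benedikt et al. (2024) characterise certain GNN by logics with Presburger quantifiers. Those logics go beyond first-order logic, so they do not isolate the first-order properties. Their work and that of Sälzer and Lange (2023) also show that GNN verification is undecidable. Undecidability alone does not rule out a characterisation. For instance, bisimulation invariance of first-order formulas is undecidable, yet modal logic captures it.

Our proofs use several known techniques. Sälzer and Lange (2023) recognise a path by requiring each inner number to be the mean of its neighbours' numbers and comparing the last number with a node count. We use this device, their way of checking linear node conditions with ReLU gadgets, and the identification of an order by degrees due to Hauke and Wałęga. We also use the gadgets of Cai et al. (1992), the bijection argument of Hella (1996), and Post's (1947) observation that deterministic computations can be made undirected. Stolboushkin and Taitslin (1999) ruled out an effective syntax for a different class of queries by showing, as we do, that it would enumerate a non-enumerable set.

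## 2 Preliminaries

**Graphs and sorts.** Graphs are non-empty, simple, undirected, unlabelled and, unless stated otherwise, finite. A *property* is an isomorphism-closed class of finite graphs.

In constructions we use *sorted graphs*, in which every node has one of finitely many sorts, numbered $1,2,\dots$. A sorted graph is *represented* by the plain graph obtained by attaching $i+1$ new leaves, called *tags*, to every node of sort number $i$. The tags are then exactly the nodes of degree one, and sorts are recovered by counting them.

**Message passing neural networks.** A neural network is a composition of affine maps with integer coefficients and the function $\operatorname{re}(x)=\max(0,x)$. An *MPNN* $\mathcal N$ consists of neural networks $N_1,\dots,N_L,N_{\rm read}$ and computes
$$x^0_v=1,\qquad x^i_v=N_i\Big(x^{i-1}_v,\sum_{u\sim v}x^{i-1}_u\Big),\qquad \mathcal N(G)=N_{\rm read}\Big(\sum_v x^L_v\Big).$$
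It *computes* a property if it outputs $1$ on the members and $0$ on all other graphs.

A *feature* is a function on nodes built from the constant $1$ by integer linear combinations, $\operatorname{re}$, and the operator $(\odot f)(v)=\sum_{u\sim v}f(u)$. MPNN layers compute any finite list of features. We write $[\cdot]$ for indicators. Features are integer-valued, so
$$[f\ge1]=\operatorname{re}(f)-\operatorname{re}(f-1).$$
Thus comparisons of features, and their Boolean combinations, are again features. By the same identity, an MPNN computes any Boolean combination of statements $\sum_v f(v)\ge c$.

**Logics and width.** A *logic* is a recursively enumerable (r.e.) set of first-order (FO) sentences about graphs. This covers every language with a decidable syntax and a computable translation into FO. An example is $\mathrm C^k$, which has $k$ variables and the quantifiers $\exists^{\ge c}$. We write $A\equiv_q B$ if $A$ and $B$ satisfy the same FO sentences of quantifier rank at most $q$.

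A property or sentence has *width at most $k$* if it never separates two finite graphs that satisfy the same $\mathrm C^k$ sentences. Throughout, $k\ge2$. Width at most $k$ is the same as invariance under the $(k-1)$-dimensional WL test (Cai et al., 1992). In particular, MPNN properties have width at most $2$.

**Models and characterisations.** We identify a GNN *model* with the set of properties it computes. It is *WL-bounded* if a single $k$ bounds the width of all of them. A logic *characterises* a model if its sentences define exactly the FO-definable properties in the model.

## 3 Overview of Results

Call a property an *FO-MPNN property* if it is FO-definable and computed by an MPNN. Our first result is that, although these properties have width at most $2$, no fixed number of variables suffices to define them.

**Theorem 1 (Section 5).** *For every $k$ there is an FO-MPNN property that is not definable in $\mathrm C^k$.*

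The property is explicit, and the depth of its MPNN does not depend on $k$. Our main result replaces $\mathrm C^k$ by an arbitrary logic of bounded width. Its sentences may use any number of variables.

**Theorem 2 (Section 5).** *Let $\mathcal L$ be a logic all of whose sentences have width at most $k$. Then some FO-MPNN property is defined by no sentence of $\mathcal L$. An FO sentence and an MPNN for such a property can be computed from $k$ and a program enumerating $\mathcal L$.*

The missing property has width at most $2$, while $\mathcal L$ is allowed any fixed width. Because of this gap, one theorem covers many models.

**Corollary 1.** *No WL-bounded model that contains the MPNN properties is characterised by a logic.*

*Proof.* Such a logic would have bounded width and define every FO-MPNN property. ∎

Corollary 1 applies to message passing with readouts and arbitrary aggregation functions. It also applies to higher-order and invariant graph networks of any fixed order (Morris et al., 2019; Maron et al., 2019; Geerts, 2020) and to node-based subgraph GNN (Frasca et al., 2022), in every version that includes plain MPNN. Taking all properties of width at most $k$ as the model gives a purely logical statement.

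**Corollary 2.** *For no $k$ is there a logic that defines exactly the FO properties of width at most $k$.*

One might try to obtain a syntax by accepting every sentence that comes with a proof of its invariance. This fails too.

**Corollary 3.** *Let $\mathcal T$ be a consistent, recursively axiomatised extension of Peano arithmetic. For every $k$ there is an FO-MPNN property such that $\mathcal T$ proves of none of its FO definitions that it has width at most $k$.*

*Proof.* If a sentence does not have width at most $k$, two finite graphs witness this, and Peano arithmetic verifies the witness. So the sentences for which $\mathcal T$ proves the bound do satisfy it. They form a logic, and Theorem 2 applies. ∎

## 4 Breaking Symmetries With MPNN by a Parity Argument

We construct gadgets, called *keys*, that have two distinguished nodes, called *poles*. A key contains paths that describe undirected computations of a counter machine. If the machine does not halt, the number of path ends attached to the poles is odd. The poles then have different degrees, and an MPNN can tell them apart. This lets it read the parity of a Cai–Fürer–Immerman graph built from keys.

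### 4.1 From Counter Machines to Keys

A *counter system* with $d\in\{0,2\}$ counters consists of:

- a finite undirected graph on a set $Q$ of states, with a loop at every state and two distinct states $s_0,s_f$;
- a displacement $\delta(s,s')=-\delta(s',s)\in\{-1,0,1\}^d$ for every edge $ss'$, such that each state lies on at most one edge with non-zero displacement;
- a set $Z(s)\subseteq\{1,\dots,d\}$ for every state $s$.

A *configuration* is a pair $(s,c)\in Q\times\mathbb N^d$ with $c_j=0$ for all $j\in Z(s)$. Configurations $(s,c)$ and $(s',c')$ are *adjacent* if $ss'$ is an edge and $c'=c+\delta(s,s')$. Adjacency is symmetric and reflexive.

Put $\iota_e=(s_0,(e,0))$ and $\omega=(s_f,(0,0))$, omitting the counters if $d=0$. We call $e\in\mathbb N$ *blocked* if no walk leads from $\iota_e$ to a configuration with state $s_f$.

**Lemma 1.** *There are a counter system with $d=2$ and a many-one complete r.e. set $K$ such that every $e\notin K$ is blocked, and for every $e\in K$ a walk leads from $\iota_e$ to $\omega$.*

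*Proof.* Take a deterministic two-counter machine for which the set $K$ of all $e$ such that it halts from $\iota_e$ is many-one complete (Minsky, 1967). We may assume that it halts exactly in state $s_f$ and empties its counters beforehand.

Replace each branch of an instruction, from state $s$ to state $s'$, by a path $s,u,u',s'$ with new states $u,u'$. The edge $uu'$ carries the change of the counters, and the other edges carry $0$. If the branch requires counter $j$ to be zero, put $Z(u)=\{j\}$. All other sets $Z(\cdot)$ are empty. Add all loops.

The configurations at $u,u'$ link two old configurations exactly if the machine steps from one to the other along this branch. Otherwise they are dead ends. By determinism, the machine halts from one of two linked configurations if and only if it halts from the other. Both claims follow. ∎

Keys use the sort *pole*, one sort for each state, and the sorts *first*, *middle* and *last* for each of the *sides* $X_1,Y_1,\dots,X_d,Y_d$. Nodes whose sort is a state are called *cells*.

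**Definition 1.** An *$e$-key* is a finite sorted graph satisfying the following conditions.

- **(K1)** There are exactly two poles, and they are adjacent. Every other edge joins a pole to a cell, two cells, a cell to a middle node of some $X_j$, or two nodes of the same $X_j\cup Y_j$.
- **(K2)** Each side has exactly one first and one last node. These have one neighbour in their own side, and middle nodes have two. The last node of $X_j$ is adjacent to all of $Y_j$, and vice versa.
- **(K3)** Every cell is adjacent to exactly one node of each $X_j$ and to one or two cells. Adjacent cells have adjacent states.
- **(K4)** A cell adjacent to only one cell is an *end*. Every end has state $s_0$ or $s_f$. Exactly one end with state $s_0$, the *root*, is adjacent to no pole. The other ends with state $s_0$, the *exits*, are adjacent to exactly one pole each. No other cell is adjacent to a pole.
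- **(K5)** Each $X_j\cup Y_j$ is a *ruler* of some length $\ell$. This means that its sides induce paths $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$ from first to last node, and $x_i\sim y_{i'}$ if and only if $i+i'>\ell$.
- **(K6)** For a cell $h$ with state $s$, put $c_j(h)=i-2$ if its neighbour in $X_j$ is $x_i$. Then $(s,c(h))$ is a configuration, which $h$ is said to *carry*. Adjacent cells carry adjacent configurations, and every end with state $s_0$ carries $\iota_e$.

**Lemma 2.** *If $e$ is blocked, the two poles of an $e$-key are adjacent to different numbers of exits.*

*Proof.* The cells form disjoint paths and cycles, each carrying a walk. If one end of a path has state $s_0$, it carries $\iota_e$. The other end then cannot have state $s_f$, so it has state $s_0$ too. The number of ends with state $s_0$ is therefore even. Removing the root leaves an odd number of exits, and each is adjacent to exactly one pole. ∎

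### 4.2 From Keys to MPNN

Let $E$ be the set of two-element subsets of $\{1,\dots,k+1\}$. Take a separate copy of the key sorts for each $a\in E$, and $k+1$ further sorts whose nodes are called *$i$-connectors*, for $1\le i\le k+1$.

**Definition 2.** A graph is *well-formed* if it represents a sorted graph that consists of an $e$-key for each $a\in E$ and any number of connectors, where every edge outside the keys joins a connector to a pole. The property $P_{k,e}$ consists of the well-formed graphs that satisfy the following condition.

- **(C)** One can choose a pole in each key so that, for every $i$, some $i$-connector is adjacent to the chosen poles of all keys $a\ni i$.

**Lemma 3.** *From $k$ and $e$ one can compute an FO sentence that defines the well-formed graphs and an MPNN that computes this property.*

*Proof sketch.* Conditions (K1)–(K4) only count up to fixed thresholds. In a ruler, the position of a node equals its number of neighbours on the opposite side. An MPNN checks (K5) and (K6) by linear equations between these numbers, and an FO sentence checks them by comparing neighbourhoods. Appendix A.1 gives the full proof. ∎

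**Lemma 4.** *From $k$ and $e$ one can compute an FO sentence that defines $P_{k,e}$, and an MPNN that computes $P_{k,e}$ if $e$ is blocked.*

*Proof.* Condition (C) is first-order, with one existential quantifier per key. Together with Lemma 3 this gives the sentence.

For the MPNN, it suffices by Lemma 3 to decide (C) on well-formed graphs. For each key use the feature
$$F=\operatorname{re}\big(\odot[\text{exit}]-2[\text{cell}]\big).$$
At a pole, $F$ is the number of adjacent exits. It vanishes on cells, on connectors and on tags of poles. So $\odot F$ at one pole equals $F$ at the other.

Call a pole *heavy* if $F>\odot F$ there, and *light* otherwise. By Lemma 2, each key has one pole of each kind. Hence (C) is equivalent to
$$\bigvee_{z\in\{\text{heavy},\text{light}\}^E}\ \bigwedge_{i}\ \ \sum_v\big[v\text{ is an $i$-connector adjacent to the $z_a$ pole of each key }a\ni i\big]\ge1 .$$
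Each indicator is a feature, so an MPNN computes this statement. ∎

All keys are processed in parallel, and a conjunction or disjunction of any length is a single comparison. The depth of the MPNN is therefore independent of $k$ and $e$.

## 5 The Impossibility of Covering FO-MPNN Properties by a Logic of Bounded Width

We now show that an FO sentence cannot see the asymmetry that the MPNN uses. If the machine halts, a suitable key is indistinguishable from a finite one whose poles are interchangeable. Crucially, we can construct the former without knowing whether the machine halts.

### 5.1 From Halting Runs to Symmetric Keys

A *two-poled graph* is a possibly infinite sorted graph over the key sorts with exactly two poles, named by constants $p_0,p_1$. It is *symmetric* if an automorphism of the underlying sorted graph exchanges the poles.

**Lemma 5.** *From $e$ and $q$ one can compute an $e$-key $T_{e,q}$ with named poles such that:*

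1. *$T_{e,q}\equiv_q D$ for some countably infinite symmetric $D$;*
2. *if a walk leads from $\iota_e$ to $\omega$, then $T_{e,q}\equiv_q D$ for some finite symmetric $D$.*

*Proof sketch.* The key $T_{e,q}$ has a symmetric part containing many copies of every short walk, and one further path from the root to an exit. By locality, this path can be replaced by an infinite ray or by a halting run. Neither touches a pole. A halting run may need longer rulers, but beyond a computable threshold their length is invisible at rank $q$. Appendix A.2 gives the full proof. ∎

### 5.2 From Symmetric Keys to Equivalent Graphs

Let $D$ be two-poled and $b\in\mathbb F_2$. Put $\beta^b=(b,0,\dots,0)\in\mathbb F_2^{k+1}$. Take a copy $D_a$ of $D$ for each $a\in E$, with the sorts of key $a$ and poles $p_{a,0},p_{a,1}$. For each $i$ and each vector $z=(z_a)_{a\ni i}$ over $\mathbb F_2$ with $\sum_{a\ni i}z_a=\beta^b_i$, add an $i$-connector $(i,z)$ adjacent to the poles $p_{a,z_a}$. Let $G_b(D)$ be the plain graph that represents the result.

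**Lemma 6.** *The following hold.*

1. *If $D$ is an $e$-key, then $G_0(D)\in P_{k,e}$ and $G_1(D)\notin P_{k,e}$.*
2. *If $D\equiv_q D'$, then $G_b(D)\equiv_q G_b(D')$.*
3. *If $D$ is symmetric, then $G_0(D)$ and $G_1(D)$ satisfy the same $\mathrm C^k$ sentences.*

*Proof.* (1) Both graphs are well-formed. Condition (C) asks for some $z\in\mathbb F_2^E$ with $\sum_{a\ni i}z_a=\beta^b_i$ for all $i$. For $b=0$, take $z=0$. For $b=1$, adding the equations gives $0=1$.

(2) In the $q$-round Ehrenfeucht–Fraïssé game, Duplicator follows her strategy for $D$ and $D'$ separately in each copy. She answers a connector by itself, and a tag by the corresponding tag of her answer to its owner. The poles are constants, so edges to connectors are respected.

(3) This is the argument of Cai et al. (1992), carried out for our graphs in Appendix A.3. ∎

**Proof of Theorem 1.** Use the counter system with $d=0$, states $s_0,s_f$ and no edges except loops. Here $0$ is blocked, so $P_{k,0}$ is an FO-MPNN property by Lemma 4.

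Let $\theta$ be a $\mathrm C^k$ sentence, and let $q$ be the quantifier rank of its standard translation into FO. Take $T=T_{0,q}$ and $D$ from Lemma 5(1). By Lemma 6(2) and 6(3), $\theta$ has the same truth value on
$$G_0(T),\quad G_0(D),\quad G_1(D),\quad G_1(T).$$
By Lemma 6(1), $P_{k,0}$ separates the finite graphs $G_0(T)$ and $G_1(T)$. So $\theta$ does not define it. ∎

**Proof of Theorem 2.** Use the counter system and the set $K$ of Lemma 1. Write $q(\psi)$ for the quantifier rank of $\psi$, and put
$$W=\big\{e : \text{some }\psi\in\mathcal L\text{ holds in }G_0(T_{e,q(\psi)})\text{ and fails in }G_1(T_{e,q(\psi)})\big\}.$$
Since $\mathcal L$ is r.e. and these graphs are finite and computable, $W$ is r.e.

We claim that $W\cap K=\emptyset$. Let $e\in K$, $\psi\in\mathcal L$ and $q=q(\psi)$. By Lemmas 1 and 5(2), $T_{e,q}\equiv_q D$ for a *finite* symmetric $D$. As $\psi$ has width at most $k$, Lemma 6(3) shows that it does not separate $G_0(D)$ from $G_1(D)$. By Lemma 6(2), it does not separate $G_0(T_{e,q})$ from $G_1(T_{e,q})$ either. Thus $e\notin W$.

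The complement of $K$ is not r.e., so there is some $e\notin K\cup W$. Since $e\notin K$, it is blocked, and $P_{k,e}$ is an FO-MPNN property by Lemma 4. If a sentence of $\mathcal L$ defined $P_{k,e}$, then Lemma 6(1) would give $e\in W$, a contradiction.

Finally, the complement of a many-one complete r.e. set is productive (Rogers, 1967). That is, from a program enumerating a set $W$ disjoint from $K$, one can compute some $e\notin K\cup W$. Lemma 4 then supplies the sentence and the MPNN. ∎

## 6 Summary and Scope of the Results

We proved that the first-order properties of MPNN need unboundedly many variables, and that no effective fragment of first-order logic of bounded width contains them. Consequently, passing to a stronger WL-bounded model cannot restore a logical characterisation.

**Dependence on the model.** The theorems extend to models with rational or real weights, since these contain our MPNN. They extend to labelled graphs by ignoring the labels. They also extend to node classifiers with readout. Such a classifier can output the MPNN's verdict at every node, and a formula $\psi(x)$ can be replaced by the sentence $\exists x\,\psi(x)$.

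Some global operation is necessary, by the theorem of Barceló et al. (2020). Unbounded degree is also necessary, by the characterisation of Funk and Kojelis (2026). Our networks use unbounded feature values, and we do not prove Theorem 2 for MPNN with bounded activation functions.

**Dependence on the notion of logic.** The bound on the width cannot be dropped, as FO itself is a logic. Nor can the computable translation into FO be weakened to decidable model checking. To see this, associate an algorithm with each pair $(\varphi,\mathcal N)$. It accepts $G$ if $G\models\varphi$ and $\mathcal N$ outputs the truth value of $\varphi$ on all graphs with at most $|G|$ nodes. It thus decides either a property common to $\varphi$ and $\mathcal N$, or their common restriction to graphs below some size. These algorithms decide exactly the FO-MPNN properties, but by Theorem 2 they cannot be effectively translated into FO.

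Our use of locality is specific to first-order logic. We leave open whether Theorem 2 holds for r.e. sets of monadic second-order sentences.

## A Proof Details

### A.1 Proving That Well-Formedness Is an FO-MPNN Property

We prove Lemma 3. Being a tag, having a given sort, and being an end, a root or an exit are all defined by nested counting of neighbours up to fixed thresholds. Such node conditions are FO-definable, and their indicators are features.

Consider the requirement that the graph represents a sorted graph, the restriction on edges in Definition 2, and (K1)–(K4). Each is a conjunction of statements that such a node condition holds at no node, at exactly one node or at exactly two nodes. So FO and MPNN both check them, and we assume them from now on.

Fix a key and a counter $j$, and write $X=X_j$ and $Y=Y_j$.

**Rulers.** A node outside $X$ has at most two neighbours in $Y$. Hence the feature
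$$I=\operatorname{re}\big(\odot[Y]-2(1-[X])\big)$$
counts the $Y$-neighbours at nodes of $X$ and vanishes elsewhere. Consider the following two conditions, each imposed also with $X$ and $Y$ exchanged.

- **(R1)** At the first node of $X$, $I=1$ and $\odot I=2$. At middle nodes of $X$, $\odot I=2I$.
- **(R2)** The first node of $X$ has one $Y$-neighbour, and its $X$-neighbour has two. For every middle node $x$ of $X$, the $Y$-neighbourhoods of its two $X$-neighbours arise from that of $x$ by adding one node and by removing one node, respectively.

An MPNN checks (R1), and (R2) is first-order. A ruler satisfies (R2), and (R2) implies (R1). It remains to show that (R1) implies (K5).

By (K2), $X$ induces a path from its first to its last node, together with some cycles. Let the path have $\ell$ nodes. By (R1), $I$ takes the values $1,2,\dots,\ell$ along it. The last node is adjacent to all of $Y$, so $\ell=|Y|$. Likewise, the path in $Y$ has $\ell'=|X|$ nodes. Thus
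$$\ell\le|X|=\ell'\le|Y|=\ell,$$
and there are no cycles.

In the bipartite graph between $X$ and $Y$, both $x_i$ and $y_i$ now have degree $i$. Hence $x_\ell$ is adjacent to all of $Y$ and is the only neighbour of $y_1$. Deleting these two nodes leaves degrees $1,\dots,\ell-1$ on both sides. By induction, $x_i\sim y_{i'}$ if and only if $i+i'>\ell$.

**Configurations.** Assume (K5). The feature $V=\odot I$ satisfies $V(h)=c_j(h)+2$ at every cell $h$. So an MPNN can compare $c_j(h)$ with a constant. FO does the same by counting the $Y$-neighbours of the cell's $X$-neighbour. This handles the sets $Z(s)$ and the condition on ends.

What remains of (K6) is that
$$\varepsilon(h,h'):=c_j(h')-c_j(h)-\delta_j(s,s')$$
vanishes for all adjacent cells $h,h'$ with states $s,s'$. This is first-order, because equality and succession of positions in $X$ are expressed by comparing $Y$-neighbourhoods.

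The MPNN checks instead that
$$\sum_{\text{cells }h'\sim h}\varepsilon(h,h')=0\qquad\text{for every cell }h. \tag{1}$$
To see that it can, let $x$ be the $X$-neighbour of $h$. It is a middle node, so $V(x)=2I(x)=2V(h)$. Apart from $x$ and cells, the only possible neighbours of $h$ are its tags, a pole and a node of the other ruler. None of these is adjacent to $X$, so $V$ vanishes on them. If $h$ has state $s$ and is adjacent to $g$ cells, equation (1) therefore reads
$$\odot V(h)-(2+g)\,V(h)=\sum_{s'\sim s}\delta_j(s,s')\cdot(\odot[s'])(h).$$
For each of the finitely many pairs $(s,g)$, this is a comparison of features.

Finally, (1) implies $\varepsilon=0$. The function $\varepsilon$ is integer-valued and antisymmetric. On a path of cells, (1) forces it to vanish on the first edge, and then on each following edge.

On a cycle of cells, (1) makes $\varepsilon$ constant along a fixed orientation. Summing around the cycle shows that this constant is minus the mean of the displacements $\delta_j$. If it were non-zero, all these displacements would equal $1$, or all would equal $-1$. But each state lies on at most one edge with non-zero displacement, so two consecutive non-zero displacements have opposite signs. Hence $\varepsilon=0$. ∎

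### A.2 Proving That the Test Keys Look Symmetric

We prove Lemma 5 using two standard facts (Ebbinghaus and Flum, 1999, Chapter 2).

The first is Hanf's theorem for graphs of degree at most two. Put $r=3^q$ and $\mu=q(2r+2)+1$. The *type* of a node in a coloured graph is the isomorphism type of the induced ball of radius $r$ around it, with its centre marked. Suppose that in two such graphs, finite or infinite, every type occurs equally often or occurs at least $\mu$ times in both. Then the graphs are $\equiv_q$-equivalent. The numbers $r$ and $\mu$ do not depend on the number of colours.

The second is that finite linear orders with more than $2^{q'}$ elements are all $\equiv_{q'}$-equivalent.

**Construction.** For $n\ge e$, let $J_n$ consist of adjacent poles $p_0,p_1$, a ruler of length $n+3$ for each counter, and $\mu$ copies of each of the following components of cells:

1. for every walk $\gamma_0,\dots,\gamma_{2r}$ of configurations with counters at most $n$, a cycle of $4r+2$ cells carrying $\gamma_0,\dots,\gamma_{2r},\gamma_{2r},\dots,\gamma_0$;
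2. a path of $4r+2$ cells that all carry $\omega$;
3. for each $b\in\{0,1\}$, a path of $4r+2$ cells that all carry $\iota_e$, with both ends adjacent to $p_b$.

Every cell is joined to the ruler nodes given by its configuration. Exchanging the poles and the two families in item 3 is an automorphism of the sorted graph $J_n$ that fixes the rulers pointwise.

Write $J_n+R$ for the result of adding one more path $R$ of cells. We use three such paths.

- $R_0$ has $4r+2$ cells carrying $\iota_e$, and its last cell is adjacent to $p_0$.
- $R_\infty$ is a one-way infinite path of cells carrying $\iota_e$.
- $R_1$ carries a walk from $\iota_e$ to $\omega$, if there is one. It is padded to begin with $2r+1$ copies of $\iota_e$ and to end with $2r+1$ copies of $\omega$. We use it only when $n$ bounds its counters.

The graph $J_n+R_0$ is an $e$-key, whose root is the first cell of $R_0$. The graphs $J_n+R_\infty$ and $J_n+R_1$ are symmetric, since their additional path touches no pole.

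**Exchanging the path.** We claim that
$$J_n+R_0\equiv_q J_n+R\qquad\text{for }R\in\{R_\infty,R_1\}. \tag{2}$$
Consider only the graph on the cells. Colour each cell by its configuration and by the set of poles adjacent to it.

The first $r+1$ cells have the same types in all three paths. Let $h$ be any later cell of one of them. If $h$ is within distance $r$ of the last cell, its type occurs in a path of item 2 or item 3. Otherwise its ball consists of $2r+1$ cells that carry a walk and touch no pole, so its type occurs in a cycle of item 1. In both cases the type of $h$ occurs at least $\mu$ times in $J_n$.

By Hanf's theorem, the coloured graphs on the cells are $\equiv_q$-equivalent. Extend Duplicator's strategy by the identity on poles and rulers. The colour of a cell determines its sort and its neighbours among those nodes, so the extended strategy wins. This proves (2).

**Lengthening the rulers.** We claim that one can compute $n_0\ge e$ from $e$ and $q$ such that
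$$J_{n_0}+R_0\equiv_q J_n+R_0\qquad\text{for all }n\ge n_0. \tag{3}$$
For $d=0$ nothing depends on $n$. For $d=2$, let $\ell=n+3$. We name every node by a *kind*, from a finite set independent of $n$, and at most two positions in $\{1,\dots,\ell\}$.

- A pole is named by its kind alone.
- A ruler node has its side as its kind. The position of $x_i$ is $i$, and that of $y_i$ is $\ell+1-i$. Thus $x\sim y$ exactly if the position of $y$ is at most that of $x$.
- A cell has the positions of its two ruler neighbours. Its kind records the family of its component (item 1, item 2, item 3 with its $b$, or $R_0$), the component's sequence of states, its copy number, and the cell's place in it.

A walk is determined by its states and any one of its configurations, so different nodes have different names.

For fixed kinds, the existence of a named node, its sort and adjacency are Boolean combinations of comparisons among the positions, $1$ and $\ell$, with constant offsets. They are therefore defined in the order $(\{1,\dots,\ell\},<)$ by FO formulas that are computable from $e$ and $q$ and independent of $n$. Let $\rho$ bound their quantifier ranks.

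Replacing each node quantifier by a case distinction over kinds and at most two position quantifiers translates every sentence of rank $q$ about $J_n+R_0$ into a sentence of rank at most $q'=2q+\rho$ about the order. Thus $n_0=\max(e,2^{q'})$ satisfies (3).

**Conclusion.** Put $T_{e,q}=J_{n_0}+R_0$. By (2), $T_{e,q}\equiv_q J_{n_0}+R_\infty$, which is part 1. If $R_1$ exists, choose $n\ge n_0$ bounding its counters. Then (3) and (2) give
$$T_{e,q}\equiv_q J_n+R_0\equiv_q J_n+R_1,$$
which is part 2. ∎

### A.3 Proving That Symmetric Keys Hide the Parity

We prove Lemma 6(3). Let $\sigma$ be an automorphism of $D$ that exchanges the poles. Let *block $i$* consist of the $i$-connectors and their tags. We count the tags of a copy $D_a$ as part of that copy.

Say that $t\in\mathbb F_2^E$ has *defect $i$* if the equation $\sum_{a\ni i'}t_a=\beta^1_{i'}$ fails exactly for $i'=i$. The zero vector has defect $1$.

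For $t$ with defect $i$, define a map $f_t$. It applies $\sigma$ to each copy $D_a$ with $t_a=1$ and the identity to the other copies. For $i'\ne i$, it sends the connector $(i',z)$ to $(i',(z_a+t_a)_{a\ni i'})$. Tags follow their owners. Then $f_t$ is an isomorphism from $G_0(D)$ without block $i$ to $G_1(D)$ without block $i$.

We show the following by induction on $\mathrm C^k$ formulas $\theta$. If $t$ has defect $i$, and $\bar u$ assigns nodes outside block $i$ to the free variables of $\theta$, then
$$G_0(D)\models\theta(\bar u)\iff G_1(D)\models\theta(f_t\bar u).$$
Atomic formulas and Boolean connectives are immediate.

Let $\theta=\exists^{\ge c}x\,\eta$. Then $\bar u$ has at most $k-1$ entries. For each $i'\ne i$, consider the union of block $i'$ and the copy $D_{\{i,i'\}}$. These $k$ sets are pairwise disjoint, so $\bar u$ avoids one of them. For this $i'$, obtain $t'$ from $t$ by flipping the coordinate $\{i,i'\}$. Then $t'$ has defect $i'$, and $f_{t'}\bar u=f_t\bar u$.

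Let $\pi$ agree with $f_t$ outside block $i$ and with $f_{t'}$ on block $i$. This is a bijection between the node sets of the two graphs. For a node $v$ outside block $i$, apply the induction hypothesis with $t$. For $v$ in block $i$, apply it with $t'$. In both cases,
$$G_0(D)\models\eta(\bar u,v)\iff G_1(D)\models\eta(f_t\bar u,\pi(v)).$$
So $\eta$ has equally many witnesses in both graphs, which completes the induction. Taking $t=0$ and a sentence $\theta$ proves the claim. The argument does not require $D$ to be finite. ∎
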